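\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[linesnumbered,vlined,boxruled]{algorithm2e}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\lev}{\operatorname{lev}}
\newcommand{\load}{\operatorname{load}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\InCover}{\texttt{InCover}}
\newcommand{\NotInCover}{\texttt{NotInCover}}

\begin{document}

\title{The Best $k$-Round Approximation Ratio for Vertex Cover Is\\ $(2+o(1))/\bigl(1-e^{-k/\Delta^{1/k}}\bigr)$ When $k\gg\sqrt{\log\Delta}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to a factor of $1+o(1)$, how well minimum weight vertex cover can be approximated in $k$ rounds of the LOCAL model, when the maximum degree $\Delta$ tends to infinity and $k=\omega(\sqrt{\log\Delta})$. The best ratio is $(2+o(1))/(1-e^{-k/\Delta^{1/k}})$. The lower bound holds for algorithms with identifiers and private randomness, even on unweighted bipartite graphs with a given $2$-coloring. A deterministic algorithm attains it on all weighted graphs. Consequently, for every fixed $\epsilon>0$, the running time of the $(2+\epsilon)$-approximation of Bar-Yehuda, Censor-Hillel and Schwartzman can be improved in this model to
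\[
\frac{\ln\Delta}{\ln\ln\Delta-\ln\ln\ln\Delta-\ln\ln(1+2/\epsilon)+o(1)}
\]
rounds, and no further.
\end{abstract}

\section{Introduction}

We prove an asymptotically exact lower bound on the distributed approximation of minimum weight vertex cover (MWVC). Bar-Yehuda, Censor-Hillel and Schwartzman~\cite{BCS16} compute a $(2+\epsilon)$-approximation in $O(\log\Delta/(\epsilon\log\log\Delta))$ rounds on graphs of maximum degree $\Delta$. For fixed $\epsilon$ this is the right order of magnitude, because Kuhn, Moscibroda and Wattenhofer~\cite{KMW04,KMW16} show that a $k$-round algorithm has ratio $\Omega(\Delta^{1/(k+1)}/k)$. These results do not say which ratio can be achieved in a given number of rounds, or how many more rounds a ratio of $2.01$ needs than a ratio of $3$. We answer both questions asymptotically.

We work in the LOCAL model: rounds are synchronous and messages are unbounded. Vertices have unique identifiers and private random bits, and they know $\Delta$ and the number $n$ of vertices. An algorithm has \emph{ratio} $\alpha$ if, on every input, with probability at least $1/2$ it outputs a vertex cover of weight at most $\alpha\cdot\OPT$. Let $\rho(k,\Delta)$ be the infimum of the ratios of $k$-round algorithms on graphs of maximum degree at most $\Delta$, with no bound on $n$. Put
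\[
\Phi(\theta)=\frac{2}{1-e^{-\theta}}.
\]

\begin{theorem}\label{thm:main}
Let $\Delta\to\infty$ and $k=\omega(\sqrt{\log\Delta})$. Then
\[
\rho(k,\Delta)=(1+o(1))\,\Phi\bigl(k/\Delta^{1/k}\bigr).
\]
The lower bound holds already on unweighted bipartite graphs in which every vertex is told its side. The upper bound is achieved on all weighted graphs by a deterministic algorithm that uses no identifiers.
\end{theorem}

\begin{corollary}\label{cor:rounds}
For every fixed $\epsilon>0$, as $\Delta\to\infty$, the least number of rounds in which ratio $2+\epsilon$ can be achieved in this model is
\[
\frac{\ln\Delta}{\ln\ln\Delta-\ln\ln\ln\Delta-\ln\ln(1+2/\epsilon)+o(1)}.
\]
\end{corollary}

Thus a fixed $\epsilon$ affects the optimal running time only through an additive term, which is $(\ln\ln(1+2/\epsilon)+o(1))\ln\Delta/(\ln\ln\Delta)^2$.

The lower bound starts from the cluster trees of~\cite{KMW04}. These hide a large independent set behind about $k$ levels of decoy vertices with geometrically growing degrees. The total size of the decoys is governed by $\theta=k/\Delta^{1/k}$. The known argument puts all decoys in the optimal cover, so it is informative only when $\theta$ is small. A ratio close to $2$ corresponds to large $\theta$, where most of the graph consists of decoys. We then have to leave nearly half of the decoys out of the optimal cover and still force the algorithm to take them, although it has enough time to recognize them.

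We do this in three steps. First, each level of decoys is attached to only one side of a bipartite graph, which halves the rate at which decoys accumulate. Second, we rewire some edges of each level so that they carry a second hierarchy. This hierarchy has fewer levels, so its degrees can grow faster and its own decoys are negligible. It prevents the algorithm from leaving out a noticeable fraction of \emph{both} sides. Third, we vary the relative size of the two sides continuously. A good algorithm must leave out most of the first side at one extreme and most of the second side at the other. Somewhere in between it leaves out almost nothing.

The matching algorithm modifies the local ratio scheme of~\cite{BCS16}. There, a vertex $v$ enters the cover when its remaining weight falls to $\epsilon'w(v)$, where $\epsilon'=\epsilon/(2+\epsilon)$. We treat this threshold as a credit that neighbors can pass to one another, and we measure an offer by the geometric mean of its weight and its credit. Note that $\Phi(\theta)=2+\epsilon$ exactly when $e^{-\theta}=\epsilon'$.

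\paragraph{Related Work:}
The local ratio technique is due to Bar-Yehuda and Even~\cite{BE85}, and stopping at nearly tight vertices goes back to Khuller, Vishkin and Young~\cite{KVY94}. Ben-Basat, Even, Kawarabayashi and Schwartzman~\cite{BEKS18,BEKS19} improved the dependence on $\epsilon$ in~\cite{BCS16}, reaching $O(\log\Delta/\log\log\Delta+\log(1/\epsilon)(\log\Delta)^{0.001})$ rounds with short messages. As in~\cite{BEKS19}, our offers grow multiplicatively. Splitting an offer in proportion to what was received is the rule of proportional response dynamics~\cite{WZ07}.

The closest lower bound is that of~\cite{KMW04,KMW16}, whose proof was simplified by Coupette and Lenzen~\cite{CL21}. In our range of $k$ it has order $1/\theta$. Azarmehr, Behnezhad, Ghafari and Sudan~\cite{ABGS25} use random graphs built from cluster trees against local computation algorithms, and we borrow their term \emph{blueprint}. An argument of Trevisan, presented in~\cite{PR07}, shows that a constant ratio below $2$ needs $\Omega(\log n)$ rounds on general graphs. G\"o\"os and Suomela~\cite{GS12} prove such a bound for some ratio above $1$ on $2$-colored graphs. The idea of combining a continuity argument with expansion, which is our third step, comes from their paper.

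As a function of $n$ alone, the randomized complexity of constant-factor approximation lies between $\Omega(\sqrt{\log n/\log\log n})$~\cite{KMW16} and $O(\log n/\log^2\log n)$~\cite{Dav26}. We do not address that gap.

\section{A template for lower bounds on bipartite graphs}
\label{sec:template}

In this section we reduce lower bounds to a question about a finite matrix. Section~\ref{sec:hard} supplies the matrix.

A \emph{blueprint} consists of a finite set $T$ of \emph{types}, split into \emph{sides} $T_0$ and $T_1$, a \emph{mass} $m(\tau)>0$ for every type, and a symmetric function $W:T\times T\to\mathbb{R}_{\geq0}$ that vanishes on pairs from the same side. We also view $W$ as an operator:
\[
(Wf)(\tau)=\sum_{\tau'}W(\tau,\tau')\,m(\tau')\,f(\tau').
\]
The \emph{degree} of the blueprint is $\max_\tau(W1)(\tau)$. A \emph{cover} is a set of types that meets every pair on which $W$ is positive. For $p:T\to[0,1]$ and $A\subseteq T$ we write $p(A)=\sum_{\tau\in A}m(\tau)p(\tau)$.

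A \emph{schedule} is a sequence $\mathcal{P}_0,\dots,\mathcal{P}_t$ of partitions of $T$, with every class contained in one side, that has the following property. Whenever $f$ is constant on the classes of $\mathcal{P}_i$ and $i<t$, the function $Wf$ is constant on the classes of $\mathcal{P}_{i+1}$. Informally, a vertex learns at most its class in $\mathcal{P}_i$ within $i$ rounds.

In the next theorem, $p(\tau)$ plays the role of the probability that a vertex of type $\tau$ stays out of the cover.

\begin{theorem}\label{thm:template}
Consider a blueprint of degree at most $D$ with $m(T_0),m(T_1)\in[1,b]$ and with a schedule $\mathcal{P}_0,\dots,\mathcal{P}_{k+2}$. Suppose that either $c=1/2$, or some cover $C$ satisfies $m(C\cap T_i)\leq c\,m(T_i)$ for $i=0,1$. Let $\alpha\geq1$, $0<\xi\leq1/8$ and $\Delta\geq8\alpha bD/\xi$. If a $k$-round algorithm has ratio $\alpha$ on unweighted $2$-colored graphs of maximum degree at most $\Delta$, then there is a function $p:T\to[0,1]$ such that:
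\begin{enumerate}
\item[(a)] $p$ is constant on the classes of $\mathcal{P}_{k+2}$;
\item[(b)] if $A\subseteq T_0$, $B\subseteq T_1$ and $W\geq\omega>0$ on $A\times B$, then $p(A)\,p(B)\leq16\alpha b^2/\omega$;
\item[(c)] $\sqrt{p(T_0)\,p(T_1)}\geq\min\{1/2,\;1-\xi-\alpha c\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $S=8\alpha b$ and $s\in[1/S,S]$. Let $m_s$ equal $m$ on $T_0$ and $s\cdot m$ on $T_1$, and put $\Lambda_s=m_s(T)$. We define a random graph $G$ on the identifiers $1,\dots,n$. Every vertex independently receives type $\tau$ with probability $m_s(\tau)/\Lambda_s$. Two vertices of types $\tau$ and $\tau'$ are then joined independently with probability $\Lambda_sW(\tau,\tau')/n$. A vertex is told its side but not its type. In this proof $o(1)$ refers to $n\to\infty$, with the blueprint and $k$ fixed, and is uniform in $s$.

Call a vertex \emph{heavy} if its degree exceeds $\Delta$. Delete all edges at heavy vertices and run the algorithm, with ports ordered by identifier. Let $J$ be the set of vertices that are neither heavy nor in the output. If the algorithm succeeds, then $J$ is independent in $G$ and
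\begin{equation}\label{eq:success}
n-|J|\leq\alpha\,\OPT(G)+\#\{\text{heavy vertices}\}.
\end{equation}
Whether $v\in J$ is determined by the ball of radius $t=k+2$ around $v$ in $G$, together with the sides, identifiers and random bits in that ball.

\emph{The local picture.}
Consider the random tree of depth $t$ in which a vertex of type $\tau$ has, independently for each $\tau'$, a Poisson number of children of type $\tau'$ with mean $W(\tau,\tau')m_s(\tau')$. Erase the types but keep the sides. We claim that the law of the first $i$ generations depends only on the class of the root's type in $\mathcal{P}_i$. This is clear for $i=0$. For the induction step, fix a possible tree $F$ of $i$ generations, and let $f_F(\tau')$ be its probability from a root of type $\tau'$. The numbers of children of the root with the various subtrees $F$ are independent Poisson variables. Their means are $s(Wf_F)(\tau)$ if $\tau\in T_0$, and $(Wf_F)(\tau)$ if $\tau\in T_1$. These means are constant on the classes of $\mathcal{P}_{i+1}$, which proves the claim.

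Give the vertices of the tree random bits and independent uniform identifiers from $\{1,\dots,n\}$. Let $p_{n,s}(\tau)$ be the probability that the identifiers are distinct and the local rule above puts a root of type $\tau$ in $J$. By the claim, $p_{n,s}$ satisfies (a). It is continuous in $s$, since the law of the tree is continuous in total variation.

We use the standard approximation of sparse random graphs by such trees (see, e.g.,~\cite{BJR07}). Explore the balls of radius $t$ around two uniformly random vertices of $G$, breadth first. The number of vertices reached is bounded in probability. While it is bounded, the numbers of new neighbors of each type are within total variation $O(1/n)$ of the Poisson variables above, and an additional edge between reached vertices has probability $O(1/n)$. The identifiers that we meet form a uniform sample without repetition. So the two balls, with their types, are within total variation $o(1)$ of two independent trees.

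By Chebyshev's inequality, the following statements therefore hold with probability $1-o(1)$. For each $\tau$, there are $(m_s(\tau)/\Lambda_s+o(1))n$ vertices of type $\tau$, and $(m_s(\tau)p_{n,s}(\tau)/\Lambda_s+o(1))n$ of them are in $J$. At most $(\xi+o(1))n$ vertices are heavy, since the root of the tree has more than $\Delta$ children with probability at most $SD/\Delta\leq\xi$.

\emph{Two inequalities.}
Let $A,B,\omega$ be as in (b), and condition on the types. Two vertex sets $U$ and $U'$, with types in $A$ and in $B$ respectively, have no edge between them with probability at most $\exp(-\Lambda_s\omega|U||U'|/n)$. There are at most $2^n$ such pairs. So with probability $1-o(1)$, every pair with no edge between its sets satisfies $\Lambda_s\omega|U||U'|\leq n^2$.

The algorithm succeeds with probability at least $1/2$. For large $n$ there is thus an outcome in which it succeeds and all the statements above hold. Since $J$ is independent in this outcome,
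\begin{equation}\label{eq:hole}
\omega\,p_{n,s}(A)\,p_{n,s}(B)\leq\Lambda_s/s+o(1)\leq2bS+o(1)=16\alpha b^2+o(1).
\end{equation}
Put $\nu=s\,m(T_1)/\Lambda_s$ and $\pi_i(s)=p_{n,s}(T_i)/m(T_i)$. Each side of $G$ is a vertex cover, and so is the set of vertices whose types lie in a cover of the blueprint. Hence~\eqref{eq:success} gives
\begin{equation}\label{eq:cost}
(1-\nu)(1-\pi_0(s))+\nu(1-\pi_1(s))\leq\alpha\min\{c,\nu,1-\nu\}+\xi+o(1).
\end{equation}

\emph{Choosing $s$.}
At $s=1/S$ we have $\nu\leq1/(8\alpha)$, so~\eqref{eq:cost} gives $\pi_0(1/S)>1/2$ for large $n$. Symmetrically, $\pi_1(S)>1/2$. If the continuous function $\pi_0-\pi_1$ has a zero, then at that point both values are at least $1-\xi-\alpha c-o(1)$, again by~\eqref{eq:cost}. Otherwise it has constant sign, and both values exceed $1/2$ at one of the two endpoints. Let $s_n$ be the point obtained in either case, and let $p$ be a subsequential limit of $p_{n,s_n}$. Then (a) holds, (b) follows from~\eqref{eq:hole}, and (c) follows because $m(T_0),m(T_1)\geq1$.
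\end{proof}

\section{A hard blueprint}
\label{sec:hard}

We now prove the lower bound of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:lower}
Fix $0<\zeta\leq1/4$, and let $k=k(\Delta)=\omega(\sqrt{\log\Delta})$. For all large $\Delta$, no $k$-round algorithm with private randomness has ratio $(1-2\zeta)\Phi(k/\Delta^{1/k})$ on unweighted $2$-colored graphs of maximum degree at most $\Delta$.
\end{theorem}

Write $\theta=k/\Delta^{1/k}$ and $\alpha=(1-2\zeta)\Phi(\theta)\geq1$. The case $\theta>\ln(1/\zeta)$ is easy and is treated at the end of the section. Until then we assume $\theta\leq\ln(1/\zeta)$. Asymptotic notation refers to $\Delta\to\infty$ with $\zeta$ fixed.

\paragraph{Overview of the construction:}
A type is a pair consisting of a \emph{chain} and a \emph{tag}. The chains form two cluster trees, with one root on each side. The chains at even depth form a large independent set. A vertex discovers the levels of its chain from the top down, one per round, and runs out of time before it can tell a root from the lowest decoy. This alone only stops the algorithm from leaving out both roots.

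The tags form a second hierarchy, in which the decoys have negligible mass. For each level $\ell$, we plant the lowest $\ell-g$ levels of this hierarchy between most chains of level $\ell$ and most lower chains, where $g$ is a gap of size $o(k)$. We do so by rewiring existing edges, so all expected degrees are preserved. The rewiring stays invisible until the discovery process reaches level $\ell-g$, and the remaining rounds are then too few to resolve the planted hierarchy.

\paragraph{Parameters.}
Set
\[
K=k+5,\qquad \lambda=\frac{1+\zeta}{\Delta^{1/k}},\qquad \lambda'=\frac{\lambda}{\ln K},\qquad g=\Bigl\lceil\frac{K}{\sqrt{\ln K}}\Bigr\rceil,\qquad q=\alpha K^2.
\]
Also put $\psi=\lambda K/2$ and $b=2e^{\psi}$. Then $\psi$ and $b$ are $O(1)$, $\lambda=O(1/K)$, and both $\lambda'K$ and $\lambda g$ are $o(1)$. We write $i\prec\ell$ if $\ell-i$ is odd and at least $3$.

Define $E_0=E_1=0$, $E_2=q$, and
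\[
E_\ell=(E_{\ell-1}-E_{\ell-3})/\lambda\qquad(\ell\geq3).
\]
For $\lambda\leq1/4$, induction gives
\begin{equation}\label{eq:growth}
\frac{E_{\ell-1}}{2\lambda}\leq E_\ell\leq\frac{E_{\ell-1}}{\lambda}\qquad(\ell\geq3),
\end{equation}
because the earlier cases imply $0\leq E_{\ell-3}\leq E_{\ell-1}/4$. The recurrence also telescopes: if $i\leq j$ have the same parity, then
\begin{equation}\label{eq:telescope}
E_i+\sum_{\ell:\ i\prec\ell\leq j+1}\lambda E_\ell=E_j.
\end{equation}
Define $E'_\ell$ in the same way with $\lambda'$ in place of $\lambda$. It satisfies the corresponding versions of~\eqref{eq:growth} and~\eqref{eq:telescope}.

\paragraph{Chains.}
A chain is a sequence $x=(\ell_0,\dots,\ell_r)$ with $\ell_0\in\{0,1\}$ and $\ell_0\prec\ell_1\prec\dots\prec\ell_r\leq K$. Its \emph{depth} is $r$, its \emph{level} is $\lev(x)=\ell_r$, its side is the parity of its level, and its mass is $m(x)=\lambda^r$. The chains $(0)$ and $(1)$ are the \emph{roots}. No chain has level $2$. We write $x\ell$ for $x$ extended by $\ell$, and $x^-$ for $x$ with its last entry removed. Put
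\[
M(x,x\ell)=M(x\ell,x)=E_\ell/m(x),
\]
and let $M$ vanish on all other pairs. As an operator,
\begin{equation}\label{eq:M}
(Mf)(x)=E_{\lev(x)}f(x^-)+\sum_{\ell:\ \lev(x)\prec\ell\leq K}\lambda E_\ell\,f(x\ell),
\end{equation}
where the first term is zero for a root.

\paragraph{Tags.}
A tag is a number $\sigma\in\{0,1\}\cup\{3,\dots,K\}$, and its side is its parity. The masses of the tags are $\mu(0)=\mu(1)=1$ and, for $\sigma\geq3$,
\[
\mu(\sigma)=\lambda'N_\sigma,\qquad\text{where } N_\sigma=\sum_{\text{tags }i\prec\sigma}\mu(i)\geq1.
\]
Put $H(i,\sigma)=H(\sigma,i)=E'_\sigma/N_\sigma$ for tags $i\prec\sigma$, and let $H$ vanish on all other pairs. View $H$ as an operator with respect to $\mu$. In $(H\varphi)(\sigma)$, the coefficients of the lower tags then sum to $E'_\sigma$, and each tag $\sigma'$ with $\sigma\prec\sigma'$ has coefficient $\lambda'E'_{\sigma'}$.

\paragraph{Rewiring.}
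For $g+3\leq\ell\leq K$, let $X_\ell$ be the set of chains of level at most $\ell-g$ whose side is opposite to the parity of $\ell$. Let $Z_\ell=\{x\ell:x\in X_\ell\}$. The mass-weighted average of $M$ over $X_\ell\times Z_\ell$ is $\kappa_\ell=E_\ell/m(X_\ell)$. Put
\[
R_\ell(x,z)=R_\ell(z,x)=1-M(x,z)/\kappa_\ell\qquad(x\in X_\ell,\ z\in Z_\ell),
\]
and let $R_\ell$ vanish on all other pairs. As an operator,
\begin{equation}\label{eq:R}
(R_\ell f)(y)=
\begin{cases}
\sum_{z\in Z_\ell}m(z)\bigl(f(z)-f(y\ell)\bigr)&\text{if }y\in X_\ell,\\[2pt]
\sum_{x\in X_\ell}m(x)\bigl(f(x)-f(y^-)\bigr)&\text{if }y\in Z_\ell,\\[2pt]
0&\text{otherwise.}
\end{cases}
\end{equation}
Let $H_\ell$ agree with $H$ when both tags are at most $\ell-g$, and vanish otherwise.

The types of our blueprint are the pairs $(x,\sigma)$ of a chain and a tag on the same side. The mass of $(x,\sigma)$ is $m(x)\mu(\sigma)$, and
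\[
W\bigl((x,\sigma),(y,\sigma')\bigr)=M(x,y)+\sum_{\ell=g+3}^{K}R_\ell(x,y)\,H_\ell(\sigma,\sigma').
\]
For a product function $F(x,\sigma)=f(x)\varphi(\sigma)$ this gives
\begin{equation}\label{eq:product}
(WF)(x,\sigma)=(Mf)(x)\sum_{\sigma'\not\equiv\sigma\ (\mathrm{mod}\ 2)}\mu(\sigma')\varphi(\sigma')+\sum_{\ell=g+3}^{K}(R_\ell f)(x)\,(H_\ell\varphi)(\sigma).
\end{equation}

The analysis has three parts. We first bound the degree and the size of a cover, then give a schedule, and finally show that no function $p$ as in Theorem~\ref{thm:template} can be large on both sides.

\begin{lemma}\label{lem:size}
For large $\Delta$, the function $W$ is nonnegative, and $W((x,\sigma),(z,\sigma'))\geq H_\ell(\sigma,\sigma')$ whenever $x\in X_\ell$ and $z\in Z_\ell$. Both sides have mass in $[1,b]$, and the degree is at most $2q\lambda^{-(k+3)}$. Some cover contains at most a fraction $(1+\zeta+o(1))/\Phi(\theta)$ of the mass of each side.
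\end{lemma}

\begin{proof}
The side and the depth $r$ of a chain determine $\ell_0$. Its increments are numbers $2u+1$ with $u\geq1$, and they sum to at most $K-\ell_0$. So the number of chains of depth $r$ on a given side is $\binom{\lfloor(K-\ell_0-r)/2\rfloor}{r}$, read as zero if the upper entry is less than $r$. This is at most $(K/2)^r/r!$, and is asymptotic to that value for each fixed $r$. Since $\psi$ is bounded, the chains of a side have total mass between $e^\psi-o(1)$ and $e^\psi$. Those of odd depth have mass at most $\sinh\psi$.

Let $U$ be the total mass of the tags $\sigma\geq3$. Then $U\leq\lambda'K(1+U)$, so
\begin{equation}\label{eq:tags}
U\leq2\lambda'K=4\psi/\ln K.
\end{equation}
Each side contains a type of mass $1$, and has total mass at most $e^\psi(1+U)\leq b$.

A pair of chains lies in at most one block $X_\ell\times Z_\ell$, because $\ell$ must be the larger of their levels. On this block,
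\[
W=M\cdot(1-H_\ell/\kappa_\ell)+H_\ell .
\]
By~\eqref{eq:growth},
\[
\frac{H_\ell}{\kappa_\ell}\leq\frac{b\,E'_{\ell-g}}{E_\ell}\leq b\,(2\lambda)^{\ell-2}\Bigl(\frac{\ln K}{\lambda}\Bigr)^{\ell-g-2}\leq b\,(2\ln K)^K\lambda^g\leq1.
\]
The last step uses $\lambda\leq K^{-1/2}$, which gives $\lambda^g\leq\exp(-K\sqrt{\ln K}/2)$. Hence $W\geq H_\ell\geq0$ on the block. Outside the blocks, $W=M\geq0$.

By~\eqref{eq:R} we have $R_\ell1=0$, and by~\eqref{eq:telescope} we have $M1\leq E_K$. So~\eqref{eq:product} bounds the degree by $(1+U)E_K\leq2q\lambda^{-(K-2)}$.

If $W$ is positive on a pair, then $M$ or $H$ is positive on it. The types whose chain has odd depth or whose tag is at least $3$ therefore form a cover. Its fraction of each side is at most
\[
\frac{\sinh\psi}{e^\psi-o(1)}+\frac{4\psi}{\ln K}=(1+o(1))\,\frac{1-e^{-2\psi}}{2}.
\]
Finally, $2\psi=(1+\zeta)(1+5/k)\theta$. By concavity, $1-e^{-2\psi}\leq(1+\zeta)(1+5/k)(1-e^{-\theta})$.
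\end{proof}

The \emph{$j$-trace} of a chain consists of its side and the list of its entries that exceed $j$. The $j$-trace of a tag consists of its side and, if the tag exceeds $j$, the tag itself. The $j$-trace of a type is the pair of these. The $(j-1)$-trace always determines the $j$-trace.

\begin{lemma}\label{lem:schedule}
Let $\mathcal{P}_i$ be the partition of the types by their $(K-i)$-traces. Then $\mathcal{P}_0,\dots,\mathcal{P}_{k+2}$ is a schedule.
\end{lemma}

\begin{proof}
Fix $4\leq j\leq K$. A function of the $j$-trace of a type is a linear combination of products $f(x)\varphi(\sigma)$ in which $f$ and $\varphi$ depend only on $j$-traces. It suffices to show that every term of~\eqref{eq:product} then depends only on the $(j-1)$-trace of $(x,\sigma)$.

\emph{The first term.}
The sum over $\sigma'$ depends only on the side, so consider $(Mf)(x)$. If $\lev(x)\geq j$, then the $(j-1)$-trace of $x$ determines $\lev(x)$ and the $j$-traces of $x^-$ and of all chains $x\ell$. It therefore determines~\eqref{eq:M}.

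Suppose that $\lev(x)<j$, and let $j'\in\{j-2,j-1\}$ have the parity of $\lev(x)$. All chains of level at most $j$ in~\eqref{eq:M} have the same $j$-trace, with an empty list. Their coefficients sum to $E_{j'}$ by~\eqref{eq:telescope}. Every $\ell$ of the opposite parity with $j<\ell\leq K$ satisfies $\lev(x)\prec\ell$. It contributes a chain with list $(\ell)$ and coefficient $\lambda E_\ell$. So in this case $(Mf)(x)$ depends only on the side of $x$.

\emph{The terms with $\ell-g\leq j$.}
All chains in $X_\ell$ have the same $j$-trace, and so do all chains in $Z_\ell$. Hence $R_\ell f=0$ by~\eqref{eq:R}.

\emph{The terms with $\ell-g>j$.}
The $j$-trace of a chain $y$ now determines whether $y\in X_\ell$ and whether $y\in Z_\ell$. In these two cases it also determines the $j$-trace of $y\ell$ and of $y^-$, respectively. By~\eqref{eq:R}, it determines $(R_\ell f)(y)$.

It remains to consider $(H_\ell\varphi)(\sigma)$. If $\sigma\geq j$, then the $(j-1)$-trace determines $\sigma$ itself. If $\sigma<j$, choose $j'\in\{j-2,j-1\}$ with the parity of $\sigma$. The tags $\sigma'\leq j$ on the opposite side share one $j$-trace, and their coefficients sum to $E'_{j'}$. Each tag $\sigma'$ on that side with $j<\sigma'\leq\ell-g$ has coefficient $\lambda'E'_{\sigma'}$. Again the value depends only on the side.
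\end{proof}

\begin{lemma}\label{lem:blocked}
If $p$ satisfies conditions (a) and (b) of Theorem~\ref{thm:template} for this blueprint and schedule, then $p(T_0)\,p(T_1)=o(1)$.
\end{lemma}

\begin{proof}
Since $K-(k+2)=3$, the function $p$ depends only on the $3$-trace. For a chain $x$ on side $i$, put $u(x)=p(x,i)$. For a set $A$ of chains, put $u(A)=\sum_{x\in A}m(x)u(x)$.

The types $((0,3),1)$ and $((1),1)$ have the same $3$-trace. The first has mass $\lambda$, and $W$ equals $E_3=q/\lambda$ between it and $((0),0)$. So (b) gives
\begin{equation}\label{eq:roots}
u((0))\,u((1))\leq16\alpha b^2/q=16b^2/K^2.
\end{equation}

Next fix $\ell\geq g+3$. Let $A$ be the one of $X_\ell,Z_\ell$ that lies on side $0$, and let $B$ be the other. By Lemma~\ref{lem:size}, $W\geq H(0,3)=q/\lambda'$ between $A\times\{0\}$ and $B\times\{3\}$. The tags $1$ and $3$ have the same $3$-trace, and $\mu(3)=\lambda'$. Hence $p(B\times\{3\})=\lambda'u(B)$, and (b) gives
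\begin{equation}\label{eq:blocks}
u(X_\ell)\,u(Z_\ell)\leq16b^2/K^2.
\end{equation}

These bounds account for almost all pairs of chains. Indeed, let $x$ and $y$ lie on opposite sides, with $\lev(x)<\lev(y)=\ell$. Suppose they are not the two roots and do not lie in a block. Then one of the following holds:
\begin{itemize}
\item $3\leq\ell<g+3$;
\item $\ell\geq g+3$ and $\ell-g<\lev(x)<\ell$;
\item $\ell\geq g+3$ and $\lev(y^-)>\ell-g$.
\end{itemize}
The total mass of all chains is $O(1)$, and the chains of any one level $i\geq3$ have mass at most $\lambda b$. The first case thus confines $y$ to a set of mass $O(\lambda g)$. For each $y$, the second case confines $x$ to such a set. The third case also confines $y$ to a set of mass $O(\lambda g)$, since each chain $y^-$ has at most $g$ such extensions, each of mass $\lambda m(y^-)$. So the sum of $m(x)m(y)$ over all these pairs is $O(\lambda g)=o(1)$.

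Let $u_i$ be the value of $u$ on the set of all chains of side $i$. Together with~\eqref{eq:roots} and~\eqref{eq:blocks} we obtain $u_0u_1\leq16b^2/K+o(1)=o(1)$. By~\eqref{eq:tags}, $p(T_i)\leq u_i+bU=u_i+o(1)$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that a $k$-round algorithm has ratio $\alpha$, and first let $\theta\leq\ln(1/\zeta)$. We apply Theorem~\ref{thm:template} with $\xi=1/K$ and $D=2q\lambda^{-(k+3)}$. Since $\alpha\leq2+2/\theta\leq4\Delta^{1/k}$,
\[
\frac{8\alpha bD}{\xi}=16b\alpha^2K^3\,\frac{\Delta^{1+3/k}}{(1+\zeta)^{k+3}}\leq\Delta\cdot\frac{O(K^3\Delta^{5/k})}{(1+\zeta)^k}\leq\Delta .
\]
Here we used $\ln\Delta=o(k^2)$, that is, $\Delta^{1/k}=e^{o(k)}$. By Lemma~\ref{lem:size} we may choose $c$ with $\alpha c\leq(1-2\zeta)(1+\zeta)+o(1)\leq1-\zeta$. With the schedule of Lemma~\ref{lem:schedule}, Theorem~\ref{thm:template} yields a function $p$ with $\sqrt{p(T_0)p(T_1)}\geq\zeta-1/K$. This contradicts Lemma~\ref{lem:blocked}.

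If $\theta>\ln(1/\zeta)$, then $\alpha\leq2(1-2\zeta)/(1-\zeta)\leq2(1-\zeta)$. Take the blueprint with one type of mass $1$ on each side and $W=\sqrt\Delta$ between them. Repeating the partition into sides gives a schedule of any length. Apply Theorem~\ref{thm:template} with $b=1$, $c=1/2$ and $\xi=16/\sqrt\Delta$. Condition (b) gives $p(T_0)p(T_1)\leq32/\sqrt\Delta$, while (c) gives $\sqrt{p(T_0)p(T_1)}\geq\zeta-\xi$. This is again a contradiction.
\end{proof}

\section{A matching algorithm}
\label{sec:alg}

The algorithm in this section has two parameters, $\theta>0$ and $0<\gamma\leq1/4$, and we put $\eta=\gamma(1-e^{-\theta})$. It runs on any graph $G=(V,E)$ with positive vertex weights $w$. Apart from the parameters, a vertex needs to know only its own weight and its ports.

\paragraph{Overview of Algorithm~\ref{alg}:}
A vertex $v$ holds a remaining weight $x$, initially $w(v)$, and a credit $z$, initially $e^{-\theta}w(v)$. It enters the cover when its credit nearly reaches its remaining weight. An \emph{offer} is a pair $(\hat x,\hat z)$. If the recipient accepts a fraction $\beta$ of it, both endpoints lose $\beta\hat x$ weight, and $\beta\hat z$ credit moves from the sender to the recipient.

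Iteration $t$ takes place after $t$ rounds. The sender of an offer sees the reply two iterations later, so two batches of its offers are in flight at a time. Each batch normally contains just under half of the remaining weight. A vertex that is offered far more than its remaining weight is \emph{flooded} and enters the cover at once.

Call $\sqrt{\hat x\hat z}$ the \emph{size} of an offer. A vertex divides its new batch in proportion to the sizes it has just received. If these sizes are small, then its own offers are much larger than those it received. If they are large, then its ratio $z/x$ grows. Offers can only grow by a total factor of about $\Delta$, and $\ln(z/x)$ can only grow by $\theta$, and together these two limits bound the running time.

\begin{algorithm}[htbp]
\caption{Local ratio with transferable credit, as executed by a vertex $v$ of degree $d(v)\geq1$. An isolated vertex returns \NotInCover.}
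\label{alg}
\DontPrintSemicolon
$x\gets w(v)$,\quad $z\gets e^{-\theta}w(v)$,\quad $a\gets(1-\gamma)w(v)/2$\;
Send the offer $\frac{a}{d(v)}\,(1,\,z/x)$ to every neighbor (this is iteration $0$)\;
\For{$t=1,2,\dots$}{
  \ForEach{reply $\beta$ to an offer $(\hat x,\hat z)$ that $v$ sent in iteration $t-2$}{
    $x\gets x-\beta\hat x$,\quad $z\gets z-\beta\hat z$\label{ln:settle}\;
  }
  Let $(\hat x_u,\hat z_u)$, $u\in N$, be the offers sent to $v$ in iteration $t-1$\;
  \lIf{$N=\emptyset$}{\Return \NotInCover}
  $X\gets\sum_{u\in N}\hat x_u$,\quad $Z\gets\sum_{u\in N}\hat z_u$,\quad $Y\gets\sum_{u\in N}\sqrt{\hat x_u\hat z_u}$\;
  \lIf{$X\geq t^2x/\gamma$}{\Return \InCover\ (flooded; nothing is accepted)}
  $\beta\gets\min\{1,\,(x-a)/(2X)\}$, and send the reply $\beta$ to every $u\in N$\;
  $x\gets x-\beta X$,\quad $z\gets z+\beta Z$\label{ln:accept}\;
  \lIf{$x\leq z+\eta w(v)$}{\Return \InCover}
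  $a\gets(1-\gamma)\min\{x/2,\;x-a\}$\;
  Send the offer $\frac{a\sqrt{\hat x_u\hat z_u}}{Y}\,(1,\,z/x)$ to every $u\in N$\;
}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Algorithm~\ref{alg} outputs a vertex cover of weight at most $\frac{1+\gamma}{1-\gamma}\,\Phi(\theta)\cdot\OPT$. On graphs of maximum degree at most $\Delta$ it ends within $L+1$ rounds, for every integer $L\geq1$ such that
\begin{equation}\label{eq:time}
\Bigl(\frac{(1-\gamma)L}{\theta}\Bigr)^{L}>2\Delta\,e^{\theta}\,\Bigl(\frac2\gamma\Bigr)^{\ln(1/\eta)/\gamma}\Bigl(\frac{2L^2}{\gamma^2}\Bigr)^{2\theta/\gamma}.
\end{equation}
\end{theorem}

We first record some invariants, and then prove the bound on the weight and the bound on the time. Fix a vertex. Let $x'_t,z'_t$ be its values in iteration $t$ after all executions of line~\ref{ln:settle}, and let $x_t,z_t$ be its values after line~\ref{ln:accept}. Let $a_t$ be the total weight that it offers in iteration $t$. We write $x_0,z_0$ for the initial values and put $a_{-1}=0$. A vertex \emph{completes} an iteration if it does not return during it.

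\begin{lemma}\label{lem:inv}
For $t\geq1$, each of the following holds whenever the vertex computes the quantities involved:
\[
x'_t-a_{t-1}\geq\gamma x'_t>0,\qquad x_t-a_{t-1}\geq\gamma x_t/2>0,\qquad a_t\geq\gamma x_t/4.
\]
The ratio $z/x$ never decreases, and every offer satisfies $0<\hat z<\hat x$.
\end{lemma}

\begin{proof}
We use induction on $t$. Iteration $t-1$ ends with $0<a_{t-1}\leq(1-\gamma)(x_{t-1}-a_{t-2})$. Line~\ref{ln:settle} removes at most $a_{t-2}$ weight in total, so $a_{t-1}\leq(1-\gamma)x'_t$. This is the first inequality. Line~\ref{ln:accept} removes at most half of $x'_t-a_{t-1}$, which gives the second. The third follows from the second and the definition of $a_t$.

An offer has the ratio $z/x$ that its sender had when making it. This ratio is below $1$, since the sender did not return. By induction it is at most the sender's ratio when the reply arrives, so line~\ref{ln:settle} does not decrease $z/x$. Line~\ref{ln:accept} increases it. In particular, $z$ stays positive.
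\end{proof}

\begin{lemma}\label{lem:approx}
The set $C$ of vertices that return \InCover\ is a vertex cover, and $w(C)\leq\frac{1+\gamma}{1-\gamma}\,\Phi(\theta)\cdot\OPT$.
\end{lemma}

\begin{proof}
Termination is proved in Lemma~\ref{lem:time} below. As long as neither endpoint of an edge has returned, both send an offer on it in every iteration. An endpoint that returns no later than the other therefore has $N\neq\emptyset$ at that moment, and it returns \InCover. So $C$ is a vertex cover.

For the analysis, apply line~\ref{ln:settle} also to the replies that arrive after a vertex has returned, and denote the final values by $x^*(v)$ and $z^*(v)$. A vertex that returns in iteration $t$ has only its batch of iteration $t-1$ outstanding. Lemma~\ref{lem:inv} and its proof thus give $x^*(v),z^*(v)>0$. Let $\delta(e)$ be the total weight accepted on an edge $e$, and put $\load(v)=\sum_{e\ni v}\delta(e)=w(v)-x^*(v)$.

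Credit is only moved, so $\sum_vz^*(v)=e^{-\theta}w(V)$. A vertex never gives away more credit than weight, so $z^*(v)\geq e^{-\theta}w(v)-\load(v)$. Applying this to the vertices outside $C$ gives
\[
\sum_{v\in C}z^*(v)\leq e^{-\theta}w(C)+\sum_{v\notin C}\load(v).
\]
If $v\in C$ was not flooded, then $x^*(v)\leq z^*(v)+\eta w(v)$, since late replies can only decrease $x-z$. Let $Q$ be the sum of $x^*(v)$ over the flooded vertices. Then
\begin{equation}\label{eq:weight}
w(C)=\sum_{v\in C}\bigl(\load(v)+x^*(v)\bigr)\leq2\sum_e\delta(e)+Q+(e^{-\theta}+\eta)\,w(C).
\end{equation}

We now add $Q$ to the edge values. For a vertex $v$ flooded in iteration $t$, add $x^*(v)\hat x_u/X$ to the edge $\{u,v\}$ for each $u\in N$. These additions raise the load of $v$ by exactly $x^*(v)$. They raise the load of $u$ by at most $\gamma\hat x_u/t^2$. A vertex $u$ offers at most $w(u)/2$ per iteration, so its flooded neighbors add at most $\frac{\gamma w(u)}{2}\sum_tt^{-2}\leq\gamma w(u)$ to its load.

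The new edge values sum to $\sum_e\delta(e)+Q$, and they put a load of at most $(1+\gamma)w(u)$ on every vertex $u$. Summing over an optimal cover gives $\sum_e\delta(e)+Q\leq(1+\gamma)\OPT$. Since $1-e^{-\theta}-\eta=(1-\gamma)(1-e^{-\theta})$, the lemma follows from~\eqref{eq:weight}.
\end{proof}

\begin{lemma}\label{lem:time}
If~\eqref{eq:time} holds, then every vertex returns by iteration $L+1$.
\end{lemma}

\begin{proof}
We show that no two adjacent vertices both complete iteration $L$. A vertex that reaches iteration $L+1$ then finds $N=\emptyset$ and returns.

Suppose that adjacent vertices $u$ and $v$ both complete iteration $L$. The size of the offer from $v$ to $u$ in iteration $t$ equals the size of the offer from $u$ to $v$ in iteration $t-1$, multiplied by
\[
h_t(v)=\frac{a_t}{x_t}\cdot\frac{\sqrt{x_tz_t}}{Y},
\]
where all quantities are those of $v$ in iteration $t$. So the product of the two sizes on the edge is multiplied by $h_t(u)h_t(v)$. The first offer of $v$ has size at least $e^{-\theta/2}w(v)/(4\Delta)$, and no offer of $v$ has size above $w(v)/2$. The same holds for $u$. Hence one of the two vertices, say $v$, satisfies
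\begin{equation}\label{eq:upper}
\prod_{t=1}^Lh_t(v)\leq2\Delta\,e^{\theta/2}.
\end{equation}

We bound this product from below. Put $A_t=\ln(x'_t/x_t)$, $B_t=\ln(z_t/z'_t)$ and $s_t=A_t+B_t>0$. The ratio $z/x$ starts at $e^{-\theta}$, never decreases, and is still below $1$ after iteration $L$. Therefore $\sum_{t=1}^Ls_t\leq\theta$. If $\beta_t$ is the reply of $v$ in iteration $t$, then
\[
\frac{\beta_tX}{x_t}=e^{A_t}-1\leq A_te^{s_t},\qquad\frac{\beta_tZ}{z_t}=1-e^{-B_t}\leq B_t.
\]
Also $Y\leq\sqrt{XZ}$ by Cauchy--Schwarz, and $\sqrt{A_tB_t}\leq s_t/2$. Together these give
\[
h_t(v)\geq\frac{e^{-s_t/2}}{s_t}\cdot\frac{2a_t}{x_t}\cdot\beta_t.
\]
We treat the three factors in turn.

By the inequality of arithmetic and geometric means, the product of the first factors is at least $e^{-\theta/2}(L/\theta)^L$.

If $x_t\geq(1-\gamma)x_{t-1}$, then $a_{t-1}\leq x_t/2$, and the second factor equals $1-\gamma$. There are at most $\ln(1/\eta)/\gamma$ other iterations, since $x$ never increases and $x_L>\eta w(v)$. In each of those the second factor is at least $\gamma/2$, by Lemma~\ref{lem:inv}.

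If $\beta_t<1$, then $\beta_tX=(x'_t-a_{t-1})/2\geq\gamma x'_t/2$. This gives $s_t\geq A_t\geq\gamma/2$, so it happens at most $2\theta/\gamma$ times. Since $v$ was not flooded, $X<t^2x'_t/\gamma$, and so $\beta_t\geq\gamma^2/(2L^2)$.

Altogether,
\[
\prod_{t=1}^Lh_t(v)\geq e^{-\theta/2}\Bigl(\frac{(1-\gamma)L}{\theta}\Bigr)^L\Bigl(\frac\gamma2\Bigr)^{\ln(1/\eta)/\gamma}\Bigl(\frac{\gamma^2}{2L^2}\Bigr)^{2\theta/\gamma}.
\]
By~\eqref{eq:time}, this contradicts~\eqref{eq:upper}.
\end{proof}

Inequality~\eqref{eq:time} holds for all large $L$, so the algorithm terminates. Lemmas~\ref{lem:approx} and~\ref{lem:time} together prove Theorem~\ref{thm:alg}.

\section{Discussion of the trade-off}
\label{sec:discussion}

It remains to put the two bounds together.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound is Theorem~\ref{thm:lower}, since $\zeta$ is arbitrary. For the upper bound, let $\theta^*=k/\Delta^{1/k}$ and fix $0<\gamma\leq1/4$. Run Algorithm~\ref{alg} with
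\[
\theta=(1-2\gamma)\min\{\theta^*,\ln(1/\gamma)\},
\]
and let $L=k-1$. Recall that $\Delta^{1/k}=e^{o(k)}$. The left side of~\eqref{eq:time} is at least
\[
\Bigl(\frac{(1-\gamma)(1-1/k)}{1-2\gamma}\Bigr)^{k-1}\Delta^{1-1/k}=\Delta\,e^{\Omega(k)}.
\]
The right side is $\Delta\,e^{o(k)}$, because $\theta=O(1)$ and $\ln(1/\eta)=O(1+(\ln\Delta)/k)=o(k)$. So for large $\Delta$ the algorithm ends within $k$ rounds. By concavity and the choice of $\theta$, we have $1-e^{-\theta}\geq(1-2\gamma)(1-\gamma)(1-e^{-\theta^*})$. The ratio is therefore at most $(1+O(\gamma))\Phi(\theta^*)$, and $\gamma$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rounds}]
For a fixed real number $y$, let
\[
k=\Bigl\lfloor\frac{\ln\Delta}{\ln\ln\Delta-\ln\ln\ln\Delta-y}\Bigr\rfloor.
\]
Then $\ln k-(\ln\Delta)/k\to y$, so Theorem~\ref{thm:main} gives $\rho(k,\Delta)\to\Phi(e^y)$. The function $\Phi$ is strictly decreasing, and $\Phi(\ln(1+2/\epsilon))=2+\epsilon$. For large $\Delta$, these $k$ rounds thus suffice if $y>\ln\ln(1+2/\epsilon)$, and do not suffice if $y<\ln\ln(1+2/\epsilon)$.
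\end{proof}

The last section of~\cite{BCS16} shows that the derivation of the bound $\Omega(\Delta^{(1-\epsilon)/(k+1)})$ in the preprint~\cite{KMW10} is valid only for $k=O(\sqrt{\log\Delta})$. Theorem~\ref{thm:main} gives the true asymptotic ratio when $k$ grows faster than this. The ratio is $(2+o(1))\Delta^{1/k}/k$ when $\Delta^{1/k}/k\to\infty$, it is $2+o(1)$ when $\Delta^{1/k}/k\to0$, and it follows the curve $\Phi$ in between.

Our results have three limitations. The lower bound uses the independence of the random bits of distant vertices, so it does not cover shared randomness. The matching algorithm sends real numbers, and we make no claim about it in the CONGEST model. Finally, Corollary~\ref{cor:rounds} concerns fixed $\epsilon$; it does not determine the round complexity when $\epsilon$ tends to zero with $\Delta$.

\begin{thebibliography}{ABGS25}

\bibitem[ABGS25]{ABGS25}
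A.~Azarmehr, S.~Behnezhad, A.~Ghafari, and M.~Sudan.
Lower bounds for non-adaptive local computation algorithms.
arXiv:2505.00915, 2025.

\bibitem[BCS16]{BCS16}
R.~Bar-Yehuda, K.~Censor-Hillel, and G.~Schwartzman.
A distributed $(2+\epsilon)$-approximation for vertex cover in $O(\log\Delta/\epsilon\log\log\Delta)$ rounds.
arXiv:1602.03713, 2016. Also in \emph{J. ACM}, 64(3), 2017.

\bibitem[BE85]{BE85}
R.~Bar-Yehuda and S.~Even.
A local-ratio theorem for approximating the weighted vertex cover problem.
\emph{Annals of Discrete Mathematics}, 25, 1985.

\bibitem[BEKS18]{BEKS18}
R.~Ben-Basat, G.~Even, K.~Kawarabayashi, and G.~Schwartzman.
A deterministic distributed $2$-approximation for weighted vertex cover in $O(\log n\log\Delta/\log^2\log\Delta)$ rounds.
arXiv:1804.01308, 2018.

\bibitem[BEKS19]{BEKS19}
R.~Ben-Basat, G.~Even, K.~Kawarabayashi, and G.~Schwartzman.
Optimal distributed covering algorithms.
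arXiv:1902.09377, 2019.

\bibitem[BJR07]{BJR07}
B.~Bollob\'as, S.~Janson, and O.~Riordan.
The phase transition in inhomogeneous random graphs.
\emph{Random Structures \& Algorithms}, 31(1), 2007.

\bibitem[CL21]{CL21}
C.~Coupette and C.~Lenzen.
A breezing proof of the KMW bound.
In \emph{SOSA}, 2021. arXiv:2002.06005.

\bibitem[Dav26]{Dav26}
P.~Davies-Peck.
Distributed approximate maximum matching and minimum vertex cover via generalized graph decomposition.
arXiv:2605.13264, 2026.

\bibitem[GS12]{GS12}
M.~G\"o\"os and J.~Suomela.
No sublogarithmic-time approximation scheme for bipartite vertex cover.
arXiv:1205.4605, 2012.

\bibitem[KMW04]{KMW04}
F.~Kuhn, T.~Moscibroda, and R.~Wattenhofer.
What cannot be computed locally!
In \emph{PODC}, 2004.

\bibitem[KMW10]{KMW10}
F.~Kuhn, T.~Moscibroda, and R.~Wattenhofer.
Local computation: Lower and upper bounds.
arXiv:1011.5470, first version, 2010.

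\bibitem[KMW16]{KMW16}
F.~Kuhn, T.~Moscibroda, and R.~Wattenhofer.
Local computation: Lower and upper bounds.
\emph{J. ACM}, 63(2), 2016.

\bibitem[KVY94]{KVY94}
S.~Khuller, U.~Vishkin, and N.~Young.
A primal-dual parallel approximation technique applied to weighted set and vertex covers.
\emph{J. Algorithms}, 17(2), 1994.

\bibitem[PR07]{PR07}
M.~Parnas and D.~Ron.
Approximating the minimum vertex cover in sublinear time and a connection to distributed algorithms.
\emph{Theoretical Computer Science}, 381(1--3), 2007.

\bibitem[WZ07]{WZ07}
F.~Wu and L.~Zhang.
Proportional response dynamics leads to market equilibrium.
In \emph{STOC}, 2007.

\end{thebibliography}

\end{document}
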